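# Conditional Round Lower Bounds for Maximum Coverage in the MapReduce Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard constant-round MapReduce algorithms for cardinality constrained submodular maximization give one machine enough memory to hold a solution. We study what happens without this assumption, for explicitly given instances of maximum coverage. The input has size $N$, and there are polynomially many machines with memory $N^\sigma$ and unrestricted local computation. Assuming the one-versus-two-cycles conjecture, we prove two lower bounds, both on instances whose budget exceeds the memory of a machine.

First, for every $\sigma<1$, no algorithm achieves a ratio of $N^{-o(1)}$ in a constant number of rounds, and every constant ratio needs $\Omega(\log\log N)$ rounds. Second, for $\sigma$ below an absolute constant, the ratio $1-1/e-1/\log^7N$ needs $\Omega(\log N)$ rounds.

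## 1 Introduction

An instance of *maximum coverage* consists of a family of subsets of a universe $U$ and a budget $k$. The task is to choose at most $k$ of the sets so that their union is as large as possible. We write $OPT$ for the optimal value. The *size* of the instance is the sum of the sizes of its sets. An algorithm is an *$\alpha$-approximation* if it outputs at most $k$ sets that cover at least $\alpha\cdot OPT$ elements in expectation.

This is the basic example of monotone submodular maximization under a cardinality constraint. The greedy algorithm achieves $1-1/e$ [25], and any better constant is NP-hard [13].

In MapReduce, Barbosa et al. [3] reach $1-1/e-\epsilon$ in $O(1/\epsilon)$ rounds. Liu and Vondrák [21] do so without duplicating the data, and they reach $1/2-o(1)$ in two rounds. Their machines hold about $\sqrt{mk}$ of the $m$ sets. A constant ratio in constant rounds is possible as soon as a machine holds $km^{\Omega(1)}$ sets [1, 19]. Other constant-round algorithms use memory at least linear in $m$ [4] or, for $k=\Omega(m)$ and $m\le|U|$, in $|U|$ [7]. In all of these the memory exceeds $k$. Parallel algorithms that never collect the solution in one place are known, but they take polylogarithmically many steps [6, 8].

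Liu and Vondrák asked whether $\Theta(1/\epsilon)$ rounds are necessary. They pointed out that nothing ruled out the exact ratio $1-1/e$ in constantly many rounds. The lower bounds we know of restrict the algorithm:

- Assadi and Khanna [1] restrict the pattern of communication. Their bound is a constant for each fixed memory exponent.
- Li, Liu and Vondrák [20] count rounds of oracle queries.
- Ghaffari, Kuhn and Uitto [14] lift the locality bounds of Kuhn, Moscibroda and Wattenhofer [18] to a conditional $\Omega(\log\log n)$ bound for approximate matching, which is closely related to coverage by sets of size two. Their proof applies to *component-stable* algorithms. For some problems, unstable algorithms are more powerful [10].

An unconditional superconstant bound against arbitrary algorithms would separate $\mathsf{NC}^1$ from $\mathsf P$ [26], so we use a standard conjecture.

**Our contribution.** We prove lower bounds against arbitrary algorithms with memory $N^\sigma$ and polynomially many machines. The first two results assume the one-versus-two-cycles conjecture (Conjecture 1).

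1. For every $\sigma<1$, an $N^{-\delta}$-approximation needs $\Omega(\log(1/\delta))$ rounds, for all $\delta$ between $1/\log N$ and a small constant (Theorem 3). A simple algorithm achieves $\Omega(N^{-\delta})$ in $O(1/\delta)$ rounds. So constantly many rounds give every fixed polynomial ratio and nothing better.
2. For $\sigma$ below an absolute constant, a $(1-1/e-1/\log^7N)$-approximation needs $\Omega(\log N)$ rounds (Corollary 10). This includes the exact ratio $1-1/e$.
3. The second bound comes from a polynomial-size reduction. It turns the evaluation of any $n$-node circuit of polylogarithmic depth $D$ into approximating coverage with $\epsilon=\Theta((D\log n)^{-2})$. Consequently, a bound of $\epsilon^{-\theta}\log^{O(1)}N$ rounds with $\theta<1/2$, valid with the same exponents for every $\sigma>0$, would give a generic polynomial speedup for evaluating such circuits in MapReduce (Corollary 11).

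The first result applies whenever the memory is $k^{1-\Omega(1)}$. Under the conjecture, the memory assumption in [3, 19, 21] is therefore needed even for a very poor ratio.

Both proofs start from an exact cover instance on which a fast algorithm must make a small error, even fractionally. A product then magnifies the error. For the first result we take a power of a path. For the second we multiply a system that encodes a circuit by a system of Feige's type.

Several ingredients are borrowed. Building a hard instance along the paths of an input graph is an idea from [14]; we use a random renaming in place of stability. Square roots of weights are a familiar tool for analyzing products of games [2]. Our circuit encoding follows the interactive proof of Goldwasser, Kalai and Rothblum [15], with two claims merged by a linear combination as in [9]. Proof systems were used to show hardness of approximate linear programming in [17]. Appendix A adapts the reductions of [13, 23, 24].

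**Open question.** Our hard instances have $k$ larger than the memory. They do not address the question of [21] for machines that hold $\sqrt{mk}$ sets. In our regime, we do not know whether the second result extends to every $\sigma<1$, or how to close the gap between $\log(1/\delta)$ and $1/\delta$.

### 1.1 The MapReduce Model

An algorithm for instances of size at most $N$ receives $k$ and a list of (set, element) pairs, with names in $[N]$. The list is spread over at most $N^{O(1)}$ machines, each with $N^\sigma$ words of memory, where $0<\sigma<1$. In a round, each machine performs an arbitrary computation, and then sends and receives at most $N^\sigma$ words. The machines share random bits, and their programs may depend arbitrarily on $N$.

Constants in round bounds may depend on $\sigma$ and on the exponent of the number of machines. Sorting, prefix sums and making polynomially many copies of the data take $O(1)$ rounds [16]. We write $\log$ for the base 2 logarithm.

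We use the following conjecture (see [14, 26]) for this model.

**Conjecture 1** (One versus two cycles). *For every $\sigma<1$ and every polynomial bound on the number of machines, distinguishing one cycle of length $n$ from two cycles of length $n/2$, with probability $2/3$ and memory $n^\sigma$, takes $\Omega(\log n)$ rounds.*

Given nonnegative weights on the sets, the *load* $\lambda(u)$ of an element $u$ is the total weight of the sets containing it. Expressions such as $\mathbb E\lambda$ denote averages over the universe.

## 2 What a constant number of rounds can achieve

### 2.1 An $\Omega(N^{-\delta})$ approximation in $O(1/\delta)$ rounds

We begin with the upper bound. It uses the standard method of raising variables geometrically [18, 22]. For a weight vector $x$ with loads $\lambda$, let $\Phi(x)=\sum_u(1-e^{-\lambda(u)})$. This function is concave and increasing. Its partial derivatives $\partial_S\Phi(x)=\sum_{u\in S}e^{-\lambda(u)}$ are nonincreasing in every coordinate. Let $B=N^\delta$, and assume $k\le N$.

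> **Algorithm 1:** Fractional thresholding with threshold $\tau$.
> 1. Set $x\leftarrow0$.
> 2. For $j=1,2,\ldots$, simultaneously set $x_S\leftarrow B^j/N$ for all $S$ with $\partial_S\Phi(x)\ge\tau$. Stop when there is no such $S$.
> 3. Return $k$ sets drawn independently with probabilities proportional to $x$.

**Lemma 2.** *For $1/\log N\le\delta\le1$, there is an $\Omega(N^{-\delta})$-approximation in $O(1/\delta)$ rounds.*

*Proof.* We try $O(\log N)$ thresholds in parallel and keep the best output, so assume $OPT/(4k)<\tau\le OPT/(2k)$. Since $\partial_S\Phi(x)\le Ne^{-x_S}$ and $\tau>1/(4N)$, there are $O(1/\delta)$ iterations. Each takes $O(1)$ rounds. At the end, $OPT\le\Phi(x)+k\tau$, so $\Phi(x)\ge OPT/2$. By concavity, $y=x/B$ satisfies $\Phi(y)\ge OPT/(2B)$.

Raise all coordinates from $0$ at the same speed, stopping each when it reaches its value in $y$. Suppose Algorithm 1 last raised $S$ in iteration $j$. If $j\ge2$, then while coordinate $S$ moves, the vector is dominated by the value of $x$ after iteration $j-1$. So $\partial_S\Phi\ge\tau$ during this time. If $j=1$, all loads are at most $1$ during this time, so $\partial_S\Phi\ge\tau/e$. Hence $\Phi(y)\ge\tau\|y\|_1/e$.

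The expected coverage is at least
$$\Phi(ky/\|y\|_1)\ge\min\{1,k/\|y\|_1\}\,\Phi(y)\ge\min\{OPT/(2B),\,k\tau/e\}.$$
Rounding all numbers to $O(\log N)$ bits changes only the constants. ∎

### 2.2 An $N^{-\delta}$ approximation needs $\Omega(\log(1/\delta))$ rounds

**Theorem 3.** *Assume Conjecture 1. Fix $\sigma<1$ and a polynomial bound on the number of machines. There are $c,\delta_0>0$ such that, for all large $N$ and all $1/\log N\le\delta\le\delta_0$, every $N^{-\delta}$-approximation for instances of size at most $N$ with memory $N^\sigma$ uses at least $c\log(1/\delta)$ rounds.*

The hard instance is a grid. Let $L\ge4$, and let $P$ be the path on $\{1,\ldots,2L\}$ with edges $e_j=\{j,j+1\}$. The system $P^r$ has universe $[2L]^r$. Its sets are the *cubes* $e_{j_1}\times\cdots\times e_{j_r}$, so its size is at most $(4L)^r$. The $L^r$ cubes whose indices are all odd cover the universe.

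Two cubes are *twins* if they differ in just one coordinate, where one has $e_L$ and the other has $e_{L+1}$. We show that a good solution must treat some twins differently, and that doing so takes many rounds. Put $\rho=e^{-1/(32L^2)}$.

**Lemma 4.** *If nonnegative weights on the cubes are equal on every pair of twins, then their loads satisfy $\mathbb E\sqrt\lambda\le\rho^r\sqrt{\mathbb E\lambda}$.*

*Proof.* First let $r=1$, and let $w_j$ be the weight of $e_j$. Working inward from the two ends of the path gives
$$w_L=\lambda(L)-\lambda(L-1)+\cdots\pm\lambda(1),\qquad w_{L+1}=\lambda(L+2)-\lambda(L+3)+\cdots\pm\lambda(2L).$$
Exactly one of these sums has an odd number of terms. So $w_L=w_{L+1}$ gives a fixed linear equation
$$\sum_j c_j\lambda(j)=0,\qquad\text{where } |c_j|\le1\text{ and }\Big|\sum_jc_j\Big|=1.\tag{1}$$

Take any nonzero $\lambda\ge0$ satisfying (1), scaled so that $\mathbb E\lambda=1$. Then $1=|\sum_jc_j(\lambda(j)-1)|\le2L\,\mathbb E|\lambda-1|$. By Cauchy–Schwarz,
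$$\frac1{4L^2}\le\mathbb E(\sqrt\lambda-1)^2\cdot\mathbb E(\sqrt\lambda+1)^2=4\big(1-(\mathbb E\sqrt\lambda)^2\big).$$
Thus every nonnegative solution of (1) has $\mathbb E\sqrt\lambda\le\rho\sqrt{\mathbb E\lambda}$.

For general $r$, the loads on any axis-parallel line are the loads of a weighting of $P$ with $w_L=w_{L+1}$. So $\lambda$ satisfies (1) on every such line. Let $\lambda'$ be the average of $\lambda$ over the first coordinate. The one-dimensional bound gives $\mathbb E\sqrt\lambda\le\rho\,\mathbb E\sqrt{\lambda'}$. Since (1) is linear, $\lambda'$ satisfies it on every axis-parallel line of $[2L]^{r-1}$. Repeating this for each coordinate proves the lemma. ∎

Let $G$ consist of $M$ disjoint copies of $P^r$, with budget $k=ML^r$, and suppose its size is at most $N$. Let $\mathcal A$ be an $\alpha$-approximation that uses $R$ rounds.

A *shuffled run* of $\mathcal A$ applies independent uniform permutations of $[N]$ to the set names and the element names, sorts the input, runs $\mathcal A$, and translates the output back. The probability that a shuffled run selects a given set is invariant under isomorphisms of instances. Permuting the copies is an automorphism of $G$. Hence, on any instance isomorphic to $G$, a set corresponding to the cube $S$ is selected with a probability $p(S)$ that depends only on $S$.

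**Lemma 5.** *If $\alpha>2\rho^r$, then some twins $S,S'$ have $|p(S)-p(S')|>8^{-r}$.*

*Proof.* Let $\lambda$ be the loads of $p$. The budget gives $\sum_Sp(S)\le L^r$, so $\mathbb E\lambda\le1$. The optimum covers everything, and an element $u$ is covered with probability at most $\min\{1,\lambda(u)\}$. Hence $\alpha\le\mathbb E\min\{1,\lambda\}$.

Suppose there are no such twins. Let $\bar p(S)$ be the value of $p$ on the cube obtained from $S$ by replacing every $e_{L+1}$ with $e_L$. Then $\bar p$ is equal on twins, and $|\bar p-p|\le r8^{-r}$. Each element lies in at most $2^r$ cubes, so the loads of $\bar p$ satisfy $|\bar\lambda-\lambda|\le r4^{-r}\le\rho^r/2$. By Lemma 4,
$$\alpha\le\mathbb E\sqrt{\bar\lambda}+\rho^r/2\le\big(\sqrt{3/2}+1/2\big)\rho^r<2\rho^r,$$
a contradiction. ∎

Fix such twins, and let $i$ be the coordinate in which they differ. Say $S$ has $e_L$ there and $S'$ has $e_{L+1}$. The twins and their two probabilities depend only on $\mathcal A$ and the parameters, so they can be built into a program.

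> **Algorithm 2:** Sending one bit along each of $M$ hidden paths.
>
> **Input:** Permutations $\pi_1,\ldots,\pi_{L-2}$ of $[M]$, and a bit $b_x$ for each $x\in[M]$.
>
> **Output:** For each $y\in[M]$, the bit $b_x$ such that $y=\pi_{L-2}\circ\cdots\circ\pi_1(x)$.
> 1. Form a left and a right copy of the graph on $\{0,\ldots,L-2\}\times[M]$ that joins $(t-1,x)$ to $(t,\pi_t(x))$.
> 2. For each $y$, join the two copies of $(L-2,y)$ by an edge $f_y$.
> 3. For each $x$, attach a path of $1+b_x$ new vertices to the left copy of $(0,x)$, and a path of $1-b_x$ new vertices to the right copy. Call the resulting graph $\Gamma$.
> 4. Form the product system $P^{i-1}\times\Gamma\times P^{r-i}$, with budget $ML^r$. Let $S_y$ be the set with $f_y$ in coordinate $i$ and the edges of $S$ in the other coordinates.
> 5. Perform $O(64^r\log N)$ independent shuffled runs of $\mathcal A$ in parallel. For each $y$, output $0$ if the fraction of runs that select $S_y$ is closer to $p(S)$ than to $p(S')$. Otherwise output $1$.

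**Lemma 6.** *If $\alpha>2\rho^r$, then the composition of any $L-2$ permutations of $[M]$ can be computed in $R+O(1)$ rounds with error probability at most $1/N$, using memory $O(N^\sigma)$ and polynomially many machines.*

*Proof.* Whatever the input, $\Gamma$ is a disjoint union of $M$ paths with $2L$ vertices each. So the system in step 4 is isomorphic to $G$. On the path through the left copy of $(0,x)$, the edge $f_y$ is edge number $L+b_x$ from the left. Thus $S_y$ is selected with probability $p(S)$ if $b_x=0$, and with probability $p(S')$ if $b_x=1$. By Hoeffding's inequality, each output bit is wrong with probability at most $N^{-3}$.

Run Algorithm 2 in parallel for each bit of the binary name of $x$. Every $y$ then learns its preimage under the composition. All steps other than the runs of $\mathcal A$ take $O(1)$ rounds. Since $64^r\le(4L)^{2r}\le N^2$, the number of machines is bounded by a fixed polynomial. ∎

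*Proof of Theorem 3.* Let $n$ be the largest even integer that is at most $N^{(1+\sigma)/2}$. Memory $O(N^\sigma)$ is then at most $n^{\sigma'}$ for a constant $\sigma'<1$. Set
$$M=2n,\qquad L=\lfloor\delta^{-1/3}\rfloor,\qquad r=\lceil96L^2\delta\ln N\rceil.$$
Since $N^\delta\ge2$, we have $2\rho^r\le2N^{-3\delta}<N^{-\delta}$. Also $(4L)^r=N^{O(\delta^{1/3}\log(1/\delta))}$, which is at most $N^{(1-\sigma)/4}$ when $\delta_0$ is small. So $G$ has size at most $N$, and Lemma 6 applies.

Consider an instance of the cycle problem on $n$ vertices. Let $\pi$ be the permutation of its $2n$ directed edges that maps $(u,v)$ to $(v,w)$, where $w$ is the other neighbor of $v$. Then $\pi^{n/2}$ is the identity exactly when there are two cycles.

Write $n/2$ in base $\ell=L-2$ and compute $\pi^{n/2}$ by Horner's rule. Each digit takes two applications of Lemma 6. The first raises the current permutation to the power $\ell$, and the second multiplies it by fewer than $\ell$ copies of $\pi$. This solves the cycle problem in $O((R+1)\log n/\log L)$ rounds with error probability $o(1)$. Conjecture 1 gives $R+1=\Omega(\log L)$, and the theorem follows for small $\delta_0$. ∎

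Taking $\delta=\Theta(1/\log N)$ gives $\Omega(\log\log N)$ rounds for every constant ratio. Taking $\delta=o(1)$ rules out a ratio of $N^{-o(1)}$ in constant rounds. In both cases the hard sets have only $2^r=N^{o(1)}$ elements.

**Smaller budgets.** Let $\sigma<\kappa\le1$. An algorithm for instances of size at most $N$ with $k\le N^\kappa$ handles every instance of size at most $N'=N^\kappa$, and its memory is $(N')^{\sigma/\kappa}$. So both conclusions hold for such algorithms as well. The instances can be padded to size $\Theta(N)$ by repeating sets.

## 3 Hardness of approaching $1-1/e$

Near $1-1/e$, a coverage algorithm can be made to evaluate circuits. Our circuits have one output and arbitrary gates of fan-in two. Their inputs and gates are called *nodes*.

A *conditioned system* is a set system in which every set carries a system of affine equations over $\mathbb F_2$ in the input bits $x$. The equations may be absent or inconsistent. A set is *available* on input $x$ if $x$ satisfies its equations.

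**Theorem 7.** *There is an absolute constant $a$ such that the following holds for every integer $i\ge1$ and all large $n$. Let $C$ be a circuit with at most $n$ nodes and depth $D$, where $1\le D\le\log^in$. Put $\epsilon=(D\log n)^{-2}$. Then there are a budget $k$ and a conditioned system of size at most $n^{ai}$ on a universe $U$ such that:*

- *if $C(x)=1$, then some $k$ available sets cover $U$;*
- *if $C(x)=0$, then any $k$ available sets cover fewer than $(1-1/e-\epsilon)|U|$ elements.*

The size must be polynomial for our application, since otherwise one machine could hold all of $x$. We may assume that $C$ is not constant. The system is a product of two factors. When $C(x)=0$, the first factor has no exact cover, even fractionally.

**Lemma 8.** *There are integers $k_1$ and $T=O(D\log n/\log\log n)$, and a conditioned system of size $n^{O(i)}$ on a universe $U_1$, whose sets all have size $|U_1|/k_1$, such that:*

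- *if $C(x)=1$, then some $k_1$ available sets cover $U_1$;*
- *if $C(x)=0$, then all nonnegative weights on the available sets give $\mathbb E|\lambda-1|\ge\frac1{6(T+1)}$.*

*Proof.* Let $h$ be the least integer with $h^h\ge n$, so $h=\Theta(\log n/\log\log n)$. Put $T=(D+1)(2h+1)$. Let $\mathbb F$ be a field of characteristic two and order $q$, where $4hT\le q<8hT$. Fix $H\subseteq\mathbb F$ of size $h$. Note that $q^{O(h)}=n^{O(i)}$.

*Polynomials.* Arrange $C$ in levels $0,\ldots,D+1$, each indexed by $H^h$. Level $0$ holds $x$, padded with zeros. Every later position applies a gate to two positions of the previous level, and every position of the last level holds $C(x)$. Let $W_s:\mathbb F^h\to\mathbb F$ be the polynomial, of degree less than $h$ in each variable, that extends the values at level $s$.

By interpolation there is a polynomial $G_s(z,y,y',Y,Y')$, independent of $x$, with the following properties. It has degree less than $h$ in each of its first $3h$ variables, and degree at most one in each of $Y,Y'$. For $z,y,y'\in H^h$, it is the multilinear polynomial of gate $z$ if $(y,y')$ is the input pair of that gate, and it is zero otherwise. For all $z\in\mathbb F^h$,
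$$W_s(z)=\sum_{y,y'\in H^h}G_s\big(z,y,y',W_{s-1}(y),W_{s-1}(y')\big).\tag2$$
Indeed, both sides have degree less than $h$ in each variable of $z$, and they agree on $H^h$.

*A labeled graph.* Take layers $0,\ldots,T$, each a copy of $\Omega=\mathbb F^{4h}$. A vertex $v$ in layer $t\ge1$ has one edge $(v,\xi)$ to layer $t-1$ for each $\xi\in\mathbb F$. Its endpoint is obtained by deleting the first coordinate of $v$ and appending $\xi$. Every vertex below layer $T$ has $q$ incoming edges.

A *label* is a polynomial in $\mathbb F[X]$ of degree less than $2h$. Each vertex $v$ has a *true label* $\ell_v$, which depends on $x$.

- In layer $s(2h+1)$, write the last $2h$ coordinates of $v$ as $(z,z')$. Set $\ell_v=W_s(z)+XW_s(z')$.
- In layer $s(2h+1)-j$ with $1\le j\le2h$, write the last $2h+j$ coordinates as $(z,z',\alpha,\xi_1,\ldots,\xi_{j-1})$. Let $g(y,y')$ be the summand of (2) for $z$, plus $\alpha$ times the summand for $z'$. Set
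$$\ell_v=\sum_{b\in H^{2h-j}}g(\xi_1,\ldots,\xi_{j-1},X,b).$$

For every edge $e=(v,\xi)$ with endpoint $w$, there is a map $\psi_e$ from labels to $\mathbb F$, independent of $x$, such that
$$\ell_v(\xi)=\psi_e(\ell_w).\tag3$$
If $w$ is of the second kind, take $\psi_e(\ell)=\sum_{b\in H}\ell(b)$. Then (3) follows from (2) or from the definition of the partial sums. If $w$ is of the first kind, then $\ell_v(\xi)=g(y,y')$, where $(y,y')$ are the last $2h$ coordinates of $w$. This value is determined by $e$ together with $W_{s-1}(y)$ and $W_{s-1}(y')$, which are the two lowest coefficients of $\ell_w$.

*The sets.* Identify $\mathbb F$ with $\mathbb F_2^{\log q}$, with inner product $\langle\cdot,\cdot\rangle$. Each edge $e$ has a block of $2q$ elements $(e,c,d)$, where $c\in\mathbb F$ and $d\in\mathbb F_2$. Each vertex has a private block of $q^2$ elements, or $2q^2$ elements in layers $0$ and $T$. For a vertex $v$ and a label $\ell$, the set $A_{v,\ell}$ contains:

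- the private block of $v$;
- the elements $(e,c,d)$ such that $e=(v,\xi)$ leaves $v$ and $\langle c,\ell(\xi)\rangle=d$;
- the elements $(e,c,d)$ such that $e$ enters $v$ and $\langle c,\psi_e(\ell)\rangle\ne d$.

Every set has $3q^2$ elements, and $|U_1|=3q^2k_1$ for $k_1=(T+1)|\Omega|$.

In layer $0$, only the true label is available. This is an affine condition, because $W_0(z)$ is $\mathbb F_2$-linear in $x$. In layer $T$, only the label $1+X$ is available. All other sets are always available.

The true label in layer $T$ is $C(x)(1+X)$. So if $C(x)=1$, all true labels are available, and by (3) their sets partition $U_1$.

*The case $C(x)=0$.* Fix nonnegative weights on the available sets. Let $p_t$ be the average weight of the true label in layer $t$. Let $a_t$ be the average of $|\lambda-1|$ over the blocks of the edges leaving layer $t$. Let $b_t$ be the same average over the private blocks of layer $t$. The average total weight at a vertex of layer $t$ lies in $[1-b_t,1+b_t]$. Hence $p_0\ge1-b_0$, while $p_T=0$.

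Consider an edge $e=(v,\xi)$ with endpoint $w$, and let $\zeta$ be the common value in (3). Let $\mu_e$ be the weight of the labels at $v$ with $\ell(\xi)=\zeta$. Let $\nu_e$ be the weight of the labels at $w$ with $\psi_e(\ell)=\zeta$. Orthogonality of characters gives
$$\mathbb E_{c,d}\Big[(-1)^{d+\langle c,\zeta\rangle}\big(\lambda(e,c,d)-1\big)\Big]=\frac{\mu_e-\nu_e}2.$$
So, on average over the edges leaving layer $t$, the difference $\nu_e-\mu_e$ is at most $2a_t$.

The average of $\nu_e$ is at least $p_{t-1}$. A false label at $v$ agrees with $\ell_v$ on at most a fraction $2h/q\le1/(2T)$ of the points $\xi$. So the average of $\mu_e$ is at most $p_t+(1+b_t)/(2T)$. Therefore
$$p_{t-1}\le p_t+\frac{1+b_t}{2T}+2a_t.$$
Summing over $t$ gives $\sum_{t=0}^Tb_t+2\sum_{t=1}^Ta_t\ge1/2$.

Each layer of edge blocks is a fraction $\frac2{3(T+1)}$ of $U_1$, and each layer of private blocks is a fraction at least $\frac1{3(T+1)}$. Hence $\mathbb E|\lambda-1|\ge\frac1{6(T+1)}$. ∎

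When $C(x)=0$, no choice of sets in the second factor does noticeably better than independent random sets. The proof is in Appendix A.

**Lemma 9.** *There are an integer $k_2$ and a conditioned system of size $n^{O(i)}$ on a universe $U_2$ such that:*

- *if $C(x)=1$, then some $k_2$ available sets cover $U_2$;*
- *if $C(x)=0$, then for every $\lambda\ge0$, any family of at most $\lambda k_2$ available sets covers at most a fraction $1-e^{-\lambda}+\epsilon$ of $U_2$.*

*Proof of Theorem 7.* Let $U=U_1\times U_2$ and $k=k_1k_2$. The sets are all products $A\times B$ of a set from Lemma 8 and a set from Lemma 9. A product carries the equations of both factors. If $C(x)=1$, the product of the two covers is a cover.

Let $C(x)=0$, and choose at most $k$ available sets. Give each $A$ a weight equal to the number of chosen sets with first factor $A$, divided by $k_2$. The total weight is at most $k_1$, so the loads on $U_1$ satisfy $\mathbb E\lambda\le1$. Exactly $\lambda(u)k_2$ chosen sets have $u$ in their first factor. Applying Lemma 9 to each row $\{u\}\times U_2$ shows that the covered fraction of $U$ is at most $1-\mathbb Ee^{-\lambda}+\epsilon$.

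Put $Z=1-\lambda$ and $Z_+=\max\{Z,0\}$. Since $\mathbb EZ\ge0$, Lemma 8 gives $\mathbb EZ_+\ge\frac12\mathbb E|Z|\ge\frac1{12(T+1)}$. The inequality $e^Z\ge1+Z+Z_+^2/2$ now yields
$$\mathbb Ee^{-\lambda}\ge\frac1e\Big(1+\frac1{288(T+1)^2}\Big).$$
Since $T=o(D\log n)$, this exceeds $1/e+2\epsilon$ for large $n$. ∎

Suppose now that we have an $R$-round $(1-1/e-\epsilon/2)$-approximation. We can evaluate $C$ in $R+O(1)$ rounds as follows. The conditioned system is part of the program. Finding the available sets requires polynomially many parities of $x$, which take $O(1)$ rounds. We run $O(1/\epsilon)$ copies of the approximation in parallel, and accept if one of them covers at least $(1-1/e-\epsilon)|U|$ elements. This never happens if $C(x)=0$. If $C(x)=1$, each copy succeeds with probability at least $\epsilon/2$.

**Corollary 10.** *Assume Conjecture 1. There is an absolute constant $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, every $(1-1/e-1/\log^7N)$-approximation with memory $N^\sigma$ and polynomially many machines uses $\Omega(\log N)$ rounds.*

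*Proof.* Repeated squaring of the adjacency matrix decides connectivity of an $n$-vertex graph with a circuit of size $n^{O(1)}$ and depth $O(\log^2n)$. Theorem 7 with $i=3$ gives instances of size at most $n^{a'}$, for an absolute constant $a'$, with $\epsilon=\Omega(\log^{-6}n)$.

Let $n$ be the largest even integer that is at most $N^{1/a'}$, and put $\sigma_0=1/(2a')$. For large $N$ we have $\log^{-7}N\le\epsilon/2$. So we can solve the cycle problem in $R+O(1)$ rounds with memory $O(\sqrt n)$. ∎

The dependence on $\epsilon$ transfers without any conjecture.

**Corollary 11.** *Fix $\theta,b\ge0$. Suppose that for every $\sigma>0$ there is a $(1-1/e-\epsilon)$-approximation with memory $N^\sigma$, polynomially many machines and $O(\epsilon^{-\theta}\log^bN)$ rounds, for all $\epsilon\ge1/N$. Then, for all fixed $\sigma>0$ and $i$, every circuit with $n$ nodes and depth $D\le\log^in$ can be evaluated with memory $n^\sigma$ and polynomially many machines in $O(D^{2\theta}\log^{b+2\theta}n)$ rounds.*

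*Proof.* Use the procedure above with $N=n^{ai}$ and memory exponent $\sigma/(ai)$. ∎

The standard simulation takes $O(1+D/\log n)$ rounds [26], so any $\theta<1/2$ would improve it polynomially for large $i$. In particular, if the exact ratio $1-1/e$ were achievable in constant rounds for every $\sigma>0$, then every problem in $\mathsf{NC}$ would have constant-round algorithms.

## A Appendix

We prove Lemma 9. An NP-hardness theorem cannot be used as a black box here, because its reduction might itself take many rounds. We therefore arrange for $x$ to enter only through availability.

A *projection game* is a bipartite multigraph with a left and a right alphabet. Each edge $e$ has a partial map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. The *value* is the largest fraction of edges that a labeling satisfies. The *size* is the number of edges plus the sizes of the alphabets.

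We let each pair of a left vertex and a label carry affine equations in $x$. All projections of an unavailable label are undefined. Put $d=\lceil3/\epsilon\rceil=O(\log^{2i+2}n)$.

**Lemma 12.** *There is such a game, of size $n^{O(i)}$, whose value is $1$ if $C(x)=1$ and at most $d^{-5}$ if $C(x)=0$.*

*Proof.* Let $\mathrm{Enc}$ be a binary linear code of constant rate and constant relative distance. Apply Theorem 13 to a polynomial-size circuit that accepts exactly the words $\mathrm{Enc}(x')$ with $C(x')=1$. This gives a formula $\Psi(y,w)$.

Say that an assignment *passes* a clause on input $x$ if it satisfies the clause and agrees with $\mathrm{Enc}(x)$ on the $y$-variables of that clause. If $C(x)=1$, some assignment passes every clause. If $C(x)=0$, then $\mathrm{Enc}(x)$ is at constant relative distance from all accepted words. Every assignment then fails to pass a constant fraction of the clauses.

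Let $\beta,b$ be the constants of Theorem 14. Choose $s=n^{O(1)}$ so that $\sqrt s$ exceeds $n$ plus the number of variables of $\Psi$. Draw $s$ independent lists, each of $O(\log\log s)$ independent random clauses. With a suitable constant in the list length, a fixed assignment on a fixed rejected input passes a whole list with probability at most $\frac12(\log s)^{-\beta-b}$. There are at most $2^{\sqrt s}$ pairs of an input and an assignment. By Hoeffding's inequality and a union bound, we can fix the lists so that every assignment on every rejected input passes at most a fraction $(\log s)^{-\beta-b}$ of them.

Apply Theorem 14 to the tuples of variables in these lists, padded to a common length. Make a label $\ell$ available at a left vertex if, for every edge $e$ at that vertex, the values $\mathrm{dec}_e(\ell)$ pass the list belonging to $e$. This condition is either always false or prescribes some bits of $\mathrm{Enc}(x)$. It is therefore a system of affine equations. If $C(x)=1$, the value is $1$.

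Let $C(x)=0$, and fix a labeling. Theorem 14 supplies at most $(\log s)^b$ assignments. For a satisfied edge, either the decoded values agree with none of these assignments, or one of the assignments passes the list of that edge. Each case accounts for at most a fraction $(\log s)^{-\beta}$ of the edges. So the value is at most $2(\log s)^{-\beta}$.

Finally, take $O(i)$ parallel repetitions. A tuple of labels is available if all its entries are, which is again an affine condition. By Theorem 15, the value on rejected inputs is at most $d^{-5}$ for large $n$. ∎

*Proof of Lemma 9.* Let $E$ be the edge set of the game in Lemma 12, and put $k_2=|E|$. We first build the sets on a finite probability space. A random point is drawn as follows.

1. Choose a right vertex with probability proportional to its degree.
2. Independently for $j=1,\ldots,d$, choose a uniform edge $e_j$ at that vertex. Then choose a uniform edge $f_j$ with the same left endpoint as $e_j$.
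3. Choose a uniform function $g$ from right labels to $[d]$.

Each $f_j$ is uniform on $E$. For an edge $f$ and a left label $\ell$, the set $B_{f,\ell}$ contains the point if some $j$ has $f_j=f$ and $g(\pi_{e_j}(\ell))=j$. The set is available if $\ell$ is available at the left endpoint of $f$.

If $C(x)=1$, take a labeling that satisfies every edge. For each $f$, choose the set given by the label of its left endpoint. At any point, the $d$ projected labels all equal the label $z$ of the right vertex. The index $j=g(z)$ shows that the point is covered.

Let $C(x)=0$, and choose at most $\lambda k_2$ available sets. Let $\Lambda_f$ be the set of labels chosen with $f$. Put $s_j=|\Lambda_{f_j}|$ and $Z=\sum_js_j$, so that $\mathbb EZ\le\lambda d$. Say that distinct indices $j,j'$ *collide* if $\pi_{e_j}(\Lambda_{f_j})$ and $\pi_{e_{j'}}(\Lambda_{f_{j'}})$ intersect. If there is no collision, the probability over $g$ that the point is uncovered is at least $(1-1/d)^Z$. Hence
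$$\Pr[\text{uncovered}]\ge\mathbb E(1-1/d)^Z-\sum_{j<j'}\mathbb E\big[(1-1/d)^{s_j+s_{j'}}\mathbf 1\{j,j'\text{ collide}\}\big].\tag4$$
By Jensen's inequality, the first term is at least
$$(1-1/d)^{\lambda d}\ge e^{-\lambda}\Big(1-\frac\lambda{d-1}\Big)\ge e^{-\lambda}-\frac1d.$$

To bound the sum, label the game at random. Each left vertex picks a uniform incident edge $f$ and a uniform label in $\Lambda_f$. Independently, each right vertex draws $(e,f)$ as in step 2 and takes the projection under $\pi_e$ of a uniform label in $\Lambda_f$. Undefined choices are made arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E[\mathbf 1\{1,2\text{ collide}\}/(s_1s_2)]$, where $0/0$ is read as $0$. So this expectation is at most $d^{-5}$.

Since $(1-1/d)^t\le d/t$ for $t\ge1$, each summand in (4) is at most $d^{-3}$. The covered measure is therefore at most $1-e^{-\lambda}+2/d$.

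Let $m'=n^{O(i)}$ be the number of sets. Let $U_2$ consist of $O(m'd^2)$ independent sample points, treated as distinct elements. By Hoeffding's inequality and a union bound, some sample preserves the covered measure of all $2^{m'}$ subfamilies to within $1/d$. This sample does not depend on $x$, and complete covers remain complete. Since $3/d\le\epsilon$, the lemma follows. ∎

## B Auxiliary Results

The following three theorems are used only in Lemma 12. Section 2 does not depend on them.

**Theorem 13** (Assignment testers [5, 11]). *There is a constant $c>0$ such that, for every satisfiable circuit $K(y)$, there is a 3-CNF formula $\Psi(y,w)$ of size polynomial in that of $K$ with the following properties. If $K(y)=1$, then $\Psi(y,w)$ holds for some $w$. If $y$ has relative distance at least $\eta$ from every input accepted by $K$, then every $w$ violates at least a fraction $c\eta$ of the clauses.*

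The next statement is a weakened form of the bipartite locally decode/reject codes of Moshkovitz and Raz. Their construction has almost-linear size, whereas we need only polynomial size.

**Theorem 14** (Locally decode/reject codes [24]). *There are absolute constants $\beta,b>0$ such that the following holds for $t=O(\log\log s)$ and all large $s$. For every list of $s$ tuples in $[s]^t$, there is a projection game of size $s^{O(1)}$ in which each edge $e$ carries an entry $\tau_e$ of the list and a map $\mathrm{dec}_e$ from left labels to $\{0,1\}^t$. Every entry occurs on equally many edges. Writing $\ell_e$ for the label of the left endpoint of $e$:*

- *For every $z\in\{0,1\}^s$, some labeling satisfies every edge and has $\mathrm{dec}_e(\ell_e)=z|_{\tau_e}$ for every $e$.*
- *For every labeling, there is a set $\mathcal Z\subseteq\{0,1\}^s$ of size at most $(\log s)^b$ such that at most a fraction $(\log s)^{-\beta}$ of the edges are both satisfied and have $\mathrm{dec}_e(\ell_e)\ne z|_{\tau_e}$ for all $z\in\mathcal Z$.*

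**Theorem 15** (Parallel repetition [12, Corollary 1.3]). *If a projection game has value at most $\eta$, then its $t$-fold parallel repetition has value at most $(4\eta)^{t/4}$.*
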